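# Extended duality for randomly perturbed inequality constraints: the sharp order of the total penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended duality of Chen and Chen gives each constraint of a nonlinear program its own penalty multiplier. Its aims are to close the duality gap of nonconvex problems with finite multipliers, and to use less penalty than a single common multiplier would. Finite multipliers need not exist for a fixed right-hand side. We determine how large they must be for a random one.

Consider any continuous objective and $r\ge2$ continuous inequality constraints on a compact continuous, discrete or mixed space. Let the right-hand sides be independent with bounded densities, and fix the range of the objective, the density bound and the failure probability. Without any constraint qualification, outside the failure event the problem is either infeasible or has exact multipliers with sum $O(r^{3/2}/\ln r)$ and maximum $O(r)$. Both orders are optimal in the worst case, whereas a common multiplier needs a worst-case total of order $r^2$. The same multiplier vector has the optimal worst-case order in every $\ell_p$ norm with $p\ne2$. For multipliers chosen without inspecting the problem functions, the optimal total has order $r^{3/2}$. The upper bounds extend to problems whose equality constraints have random tolerances, or satisfy an error bound with Lipschitz data.

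**Keywords** Nonlinear programming · Extended duality · Exact penalty · Duality gap · Smoothed analysis

## 1 Introduction

We consider the nonlinear program

$$
(P_m)\qquad \min_{z\in Z} f(z)\quad\text{subject to}\quad h(z)=0,\quad g(z)\le 0. \tag{1}
$$

Here $Z=X\times Y$, with $X\subset\mathbb R^n$ compact and $Y$ finite. The functions $f$, $h=(h_1,\dots,h_m)^T$ and $g=(g_1,\dots,g_r)^T$ are continuous. Either factor of $Z$ may be absent. We assume neither convexity nor differentiability.

Chen and Chen [4] dualize (1) with the $\ell_1^m$-penalty function

$$
L_m(z,\alpha,\beta)=f(z)+\alpha^T|h(z)|+\beta^Tg^+(z), \tag{2}
$$

where absolute values and positive parts are taken componentwise. Nonnegative multipliers are *exact* if $\min_z L_m$ equals the optimal value of (1). The main theorem of [4] asserts that finite exact multipliers exist, under a constraint qualification in the continuous case. A companion result says that separate multipliers never require more penalty than a common one.

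Three issues motivate our work. First, the constraint qualification of [4] is not sufficient as stated (Example 3.1), and valid replacements are hard to check for nonconvex problems. Second, existence gives no bound on the multipliers. Their sum is of particular interest: if the $g_i$ are 1-Lipschitz, the *total penalty* $\|\beta\|_1$ bounds the Lipschitz constant of $\beta^Tg^+$. Third, the comparison with a common multiplier does not say how much is saved.

We address these issues for $r\ge2$ constraints $g(z)\le b$, where $b_1,\dots,b_r$ are independent with densities at most $\phi$. Let $\Delta$ bound the range of $f$. Theorems 3.1 and 3.2 show that, with probability at least $1-\delta$, the problem is infeasible or has an exact vector $\beta$ satisfying

$$
\|\beta\|_1\le C\,\frac{\Delta\phi}{\delta}\,\frac{r^{3/2}}{\ln r},
\qquad
\|\beta\|_\infty\le C\,\frac{\Delta\phi}{\delta}\,r. \tag{3}
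$$

The constant $C$ is absolute. It does not depend on the number of variables, on $|Y|$, or on the functions $g_i$.

For $\delta\le1/2$, Theorem 3.4 shows that both bounds are optimal up to constants, including the logarithm. Separate multipliers therefore reduce the worst-case total penalty by a factor of order $\sqrt r\ln r$. Theorem 3.3 treats equality constraints, under random tolerances or under an error bound with Lipschitz data. Section 4 shows that choosing the multipliers without inspecting $f$ and $g$ costs a factor of order $\ln r$.

## 2 Related previous work

### 2.1 Exact penalties for a fixed problem

Burke [3] proved that exact penalization is equivalent to calmness, a one-sided Lipschitz property of the optimal value function. Peng, Kasimbeyli, Flores-Bazán and Yao [13] recently described all dual solutions and the least exact penalty for the sharp augmented Lagrangian. Their descriptions use the value function or the image set of the given problem.

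For mixed-integer problems, finite penalties were obtained in the linear case by Feizollahi, Ahmed and Sun [8], in the convex quadratic case by Gu, Ahmed and Dey [10], and for convex objectives by Bhardwaj, Narayanan and Pathapati [2]. Lefebvre and Schmidt [11] treat nonlinear problems under further assumptions.

Dolgopolik [6] developed a general theory of vector penalty parameters. His comparison principle shows that, for finitely many constraints, an exact vector exists precisely when an exact common multiplier does. Thus the advantage of (2) must lie in the size of its multipliers.

### 2.2 Perturbed problems

The closest qualitative result is due to Clarke [5]. By monotonicity of the value function, an inequality-constrained problem is calm at almost every right-hand side near which its value is finite. Almost-everywhere existence of finite multipliers is therefore not new. Our contribution is the sharp order of their size, which to our knowledge has not been determined before.

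The bounded-density model comes from the smoothed analysis of Beier and Vöcking [1] and Röglin and Vöcking [14], who estimate slacks and gaps in discrete linear problems. Friedlander [9] studies stability and exact regularization under random costs.

Our proofs use several known ideas. Lemma 3.1 combines the covering proof of the Hardy–Littlewood maximal inequality with an analogue of the $\sqrt r$ bound on the total influence of monotone Boolean functions [12]. Lemma 3.2 uses a maximal disjoint family, as in the sunflower lemma of Erdős and Rado [7]. The random instances in our lower bounds are a continuous relative of Talagrand's random monotone sets [15].

## 3 Extended duality with random right-hand sides

We first treat inequality constraints and then add equalities. One argument covers continuous, discrete and mixed spaces, since it only requires $Z$ to be a nonempty compact metric space. Throughout, $r\ge2$, and $\Delta>0$ satisfies $\max_Z f-\min_Z f\le\Delta$. Inequalities between vectors are componentwise.

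### 3.1 Extended duality for inequality constraints

For $b\in\mathbb R^r$, consider

$$
(P_b)\qquad v(b)=\min\{f(z):z\in Z,\ g(z)\le b\},
$$

with $v(b)=+\infty$ if the problem is infeasible. Its extended dual function is

$$
q_b(\beta)=\min_{z\in Z}\big[f(z)+\beta^T(g(z)-b)^+\big],\qquad \beta\ge0.
$$

Evaluation at feasible points gives weak duality, $q_b(\beta)\le v(b)$.

Put $V(b)=\min\{v(b),\max_Z f\}$. This function is nonincreasing and takes values in an interval of length $\Delta$. It is lower semicontinuous by compactness. Moreover,

$$
g(z)\le b'\quad\Longrightarrow\quad V(b')\le f(z). \tag{4}
$$

**Definition 3.1** (Sufficient multipliers) A vector $\beta\ge0$ is *sufficient at $b$* if $q_b(\beta)\ge V(b)$.

If $P_b$ is feasible, then $V(b)=v(b)$, so a vector is sufficient if and only if it is exact.

**Definition 3.2** (Steep set) For $w\in(0,\infty)^r$ and $\lambda>0$, let

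$$
G(w,\lambda)=\{b:V(b)-V(b+tw)>\lambda t\ \text{ for some }t>0\}.
$$

By monotonicity, it is enough to consider rational $t$. Hence $\{(b,w):b\in G(w,\lambda)\}$ is a Borel set.

For a $C^1$ probability density $\rho$ on $\mathbb R$, write $I(\rho)=\int_{\{\rho>0\}}(\rho')^2/\rho$ for its Fisher information.

**Lemma 3.1** *Let $\xi_1,\dots,\xi_r$ be independent, with compactly supported $C^1$ densities $\rho_i$ of finite Fisher information. Then*

$$
\mathbb P\big(\xi\in G(w,\lambda)\big)\le\frac{\Delta}{\lambda}\Big(\sum_{i=1}^r w_i^2I(\rho_i)\Big)^{1/2}.
$$

*Proof* Fix $y\in w^\perp$ and put $\psi(s)=V(y+sw)$. Suppose $y+sw\in G(w,\lambda)$. By monotonicity, slightly enlarging the interval in Definition 3.2 gives an open interval $(s',s'')$ containing $s$ such that

$$
\psi(s')-\psi(s'')>\lambda(s''-s').
$$

Any compact set of such points $s$ has a minimal finite cover by these intervals. A minimal cover splits into two families of pairwise disjoint intervals. In each family, the decrements of $\psi$ sum to at most $\Delta$. By inner regularity, $\{s:y+sw\in G(w,\lambda)\}$ has Lebesgue measure at most $2\Delta/\lambda$.

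Let $\rho$ be the joint density of $\xi$. It has compact support, so

$$
\sup_s\rho(y+sw)\le\frac12\int_{\mathbb R}|w^T\nabla\rho(y+sw)|\,ds.
$$

Multiply these two bounds and integrate over $y\in w^\perp$, with Jacobian $\|w\|_2$. Since $\nabla\rho=0$ wherever $\rho=0$, we obtain

$$
\mathbb P\big(\xi\in G(w,\lambda)\big)
\le\frac\Delta\lambda\int_{\mathbb R^r}|w^T\nabla\rho|
=\frac\Delta\lambda\,\mathbb E\Big|\sum_i w_i\frac{\rho_i'(\xi_i)}{\rho_i(\xi_i)}\Big|.
$$

The ratios are independent, with mean zero and variances $I(\rho_i)$. The Cauchy–Schwarz inequality finishes the proof. □

The next lemma concerns one fixed right-hand side. It shows that a slope bound along half of a family of random directions allows all but a few multipliers to be reduced. This is the source of the logarithm in (3).

**Lemma 3.2** *Fix $b\in\mathbb R^r$, $a\in(0,\infty)^r$ and $\lambda,\tau>0$. Let $w_i=a_i(1+\eta_i)$, where the $\eta_i$ are independent exponential variables of mean one. Suppose that*

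$$
\mathbb P_\eta\big(b\in G(w,\lambda)\big)\le\tfrac12. \tag{5}
$$

*Then there is a set $H\subseteq\{1,\dots,r\}$ with $|H|\le\tau e^\tau$ such that the vector*

$$
\beta_i=\frac{\lambda}{a_i}\Big(\frac1\tau+\mathbf 1_H(i)\Big),\qquad i=1,\dots,r, \tag{6}
$$

*is sufficient at $b$.*

*Proof* Only points $z$ with $D(z):=V(b)-f(z)>0$ need attention. For these points, define

$$
\zeta_i(z)=\frac{\lambda\,(g_i(z)-b_i)^+}{a_iD(z)},\qquad S(z)=\{i:\zeta_i(z)>1\}.
$$

The vector (6) is sufficient if every such point satisfies

$$
\frac{\|\zeta(z)\|_1}{\tau}+\sum_{i\in H}\zeta_i(z)\ge1. \tag{7}
$$

Let $E_z$ be the event that $1+\eta_i>\zeta_i(z)$ for all $i\in S(z)$. It depends only on the coordinates in $S(z)$, and $\mathbb P(E_z)\ge e^{-\|\zeta(z)\|_1}$.

On $E_z$, almost surely $\zeta_i(z)<1+\eta_i$ for every $i$. There is then $t\in(0,D(z)/\lambda)$ with $g(z)\le b+tw$. By (4),

$$
V(b)-V(b+tw)\ge D(z)>\lambda t.
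$$

Thus $E_z$ almost surely implies $b\in G(w,\lambda)$. In particular, (5) shows that $S(z)\ne\emptyset$.

Call $z$ *short* if $\|\zeta(z)\|_1\le\tau$. For a short point, $|S(z)|\le\tau$. Choose a maximal family $z^1,\dots,z^N$ of short points whose sets $S(z^k)$ are pairwise disjoint, and let $H$ be the union of these sets. The events $E_{z^k}$ are independent, so (5) gives

$$
\tfrac12\le(1-e^{-\tau})^N\le\exp(-Ne^{-\tau}).
$$

Hence $N\le e^\tau$ and $|H|\le\tau e^\tau$.

If $z$ is not short, the first term of (7) exceeds one. If $z$ is short, then $S(z)$ meets $H$ by maximality, and the second term exceeds one. □

Lemma 3.1 does not apply directly to the uniform distribution, whose density has jumps. We therefore decompose that distribution into smooth pieces that become narrower toward the endpoints.

**Definition 3.3** (Smooth pieces and labels) Let $K=\lceil\log_2r\rceil$. Define nodes

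$$
s_j=1-2^{-j-1}\quad(0\le j<K),\qquad s_K=1,\qquad s_{K+1}=1+2^{-K},\qquad s_{-j}=1-s_j.
$$

For $|j|\le K$, let

$$
\chi_j(s)=
\begin{cases}
\sin^2\!\Big(\dfrac\pi2\,\dfrac{s-s_{j-1}}{s_j-s_{j-1}}\Big),&s_{j-1}\le s\le s_j,\\[2mm]
\cos^2\!\Big(\dfrac\pi2\,\dfrac{s-s_j}{s_{j+1}-s_j}\Big),&s_j\le s\le s_{j+1},\\[2mm]
0,&\text{otherwise}.
\end{cases}
$$

These functions are $C^1$ and sum to one on $[0,1]$. Put $\mu_j=\int\chi_j$, $\bar\mu=\sum_j\mu_j$ and $I_j=I(\chi_j/\mu_j)$. We use two random pairs, each with $r$ independent coordinate pairs:

- In $(\xi,J)$, the label $J_i$ equals $j$ with probability $\mu_j/\bar\mu$. Given $J_i=j$, the variable $\xi_i$ has density $\chi_j/\mu_j$.
- In $(U,J')$, the variable $U_i$ is uniform on $[0,1]$. Given $U_i$, the label $J_i'$ equals $j$ with probability $\chi_j(U_i)$.

**Lemma 3.3** *We have $\mathbb P(J_i=j)\le2^{-|j|}$ and $I_j\le16\pi^24^{|j|}$. For every Borel set $B$,*

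$$
\mathbb P\big((U,J')\in B\big)\le e\,\mathbb P\big((\xi,J)\in B\big). \tag{8}
$$

*Proof* The two gaps $d_-$ and $d_+$ adjacent to $s_j$ lie in $[2^{-|j|-2},2^{-|j|}]$. Direct integration gives

$$
\mu_j=\frac{d_-+d_+}{2},\qquad
I_j=\frac{\pi^2}{2\mu_j}\Big(\frac1{d_-}+\frac1{d_+}\Big)=\frac{\pi^2}{d_-d_+},\qquad
\bar\mu=1+2^{-K}.
$$

The first two claims follow.

At $(u,j_1,\dots,j_r)$, the density of $(\xi,J)$ is $\bar\mu^{-r}\prod_i\chi_{j_i}(u_i)$. The density of $(U,J')$ is $\mathbf 1_{[0,1]^r}(u)\prod_i\chi_{j_i}(u_i)$. Since $\bar\mu^r\le(1+1/r)^r\le e$, we obtain (8). □

**Definition 3.4** (Weights) For $0\le k\le K$, put

$$
\omega_k=\frac1{1+\min\{k,K-k\}},\qquad n_k=r2^{-k}.
$$

For a label vector $J$, let $N_k=|\{i:|J_i|=k\}|$, and define

$$
a_i=2^{-|J_i|/2}\omega_{|J_i|},\qquad
R=\Big(1+\sum_{k=0}^K\omega_k^2\frac{N_k^2}{n_k^2}\Big)^{1/2},\qquad
Q=\Big(\sum_{i=1}^r a_i^2I_{J_i}\Big)^{1/2},\qquad
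\theta_i=\frac1{Ra_i}.
$$

**Lemma 3.4** *For the random labels $J$ of Definition 3.3, $\mathbb E[RQ]\le56\pi\sqrt r$. Moreover, there are constants $B_p$, depending only on $p$, such that every label vector satisfies*

$$
\|\theta\|_p\le B_p
\begin{cases}
r^{1/p},&1\le p<2,\\
\sqrt r\,\ln^2r,&p=2,\\
\sqrt r,&2<p\le\infty.
\end{cases} \tag{9}
$$

*Proof* By Lemma 3.3, $N_k$ is binomial with mean at most $2n_k$. Since $n_k\ge1/2$,

$$
\mathbb EN_k^2\le4n_k^2+2n_k\le8n_k^2.
$$

Also $\sum_k\omega_k^2\le\pi^2/3<3.3$. It follows that $\mathbb ER^2\le28$ and

$$
\mathbb EQ^2\le16\pi^2r\sum_k\omega_k^2\frac{\mathbb EN_k}{n_k}\le112\pi^2r.
$$

The Cauchy–Schwarz inequality gives the first claim.

For every label vector, $R\ge1$ and $N_k\le Rn_k/\omega_k$. Hence, for $1\le p<\infty$,

$$
\|\theta\|_p^p=R^{-p}\sum_{k=0}^K N_k2^{kp/2}\omega_k^{-p}
\le r\sum_{k=0}^K2^{k(p/2-1)}\omega_k^{-p-1}.
$$

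If $p<2$, the last sum is bounded independently of $K$, because $\omega_k^{-1}\le1+k$. If $p=2$, it is at most $(K+1)^4$. If $p>2$, we use $\omega_k^{-1}\le1+K-k$ and $2^K<2r$ to bound it by

$$
(2r)^{p/2-1}\sum_{l\ge0}2^{-l(p/2-1)}(1+l)^{p+1}.
$$

Finally, $\|\theta\|_\infty\le\|\theta\|_3$. □

We can now state the main result. Write

$$
\Gamma_p(r)=
\begin{cases}
r^{1/2+1/p}/\ln r,&1\le p<2,\\
r\ln^2r,&p=2,\\
r,&2<p\le\infty.
\end{cases}
$$

**Theorem 3.1** *There are constants $C_p$, depending only on $p$, with the following property. Let $Z$ be compact, let $f,g_1,\dots,g_r$ be continuous, and let $\max f-\min f\le\Delta$. Let $b_1,\dots,b_r$ be independent with densities at most $\phi$, and let $0<\delta<1$. With probability at least $1-\delta$, there is a vector $\beta^*$ that is sufficient at $b$ and satisfies*

$$
\|\beta^*\|_p\le C_p\,\frac{\Delta\phi}{\delta}\,\Gamma_p(r)\qquad\text{for all }1\le p\le\infty. \tag{10}
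$$

*Proof* The nonnegative vectors satisfying (10) form a compact set, and $q_b(\beta)-V(b)$ is upper semicontinuous in $(b,\beta)$. The set of $b$ at which the conclusion holds is therefore closed, and so measurable.

The proof has three parts. We construct sufficient multipliers at $\xi$, bound their norms, and then pass to general distributions. Put

$$
\lambda_0=2200\,\Delta\sqrt r/\delta,\qquad \tau=\tfrac12\ln r. \tag{11}
$$

*Part (a)* Condition on $J$. Let $\lambda=\lambda_0/R$ and $w_i=a_i(1+\eta_i)$, with $\eta$ as in Lemma 3.2 and independent of $(\xi,J)$. Since $\mathbb E(1+\eta_i)^2=5$, Lemma 3.1 and Jensen's inequality give

$$
\mathbb P\big(\xi\in G(w,\lambda)\mid J\big)\le\sqrt5\,\Delta RQ/\lambda_0.
$$

By Fubini's theorem and Markov's inequality, the conditional probability that (5) fails at $b=\xi$ is at most twice this quantity. Averaging over $J$ and using Lemma 3.4 bounds the failure probability by

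$$
\frac{2\sqrt5\cdot56\pi\,\Delta\sqrt r}{\lambda_0}\le\frac\delta e.
$$

Outside this event, Lemma 3.2 provides a vector that is sufficient at $\xi$ and has the form

$$
\beta_i^*=\lambda_0\theta_i\big(\tau^{-1}+\mathbf 1_H(i)\big),\qquad |H|\le\sqrt r\ln r. \tag{12}
$$

*Part (b)* We show that every vector (12) satisfies (10) with $\phi=1$. Since $\tau^{-1}<3$, we have $\beta^*\le4\lambda_0\theta$. For $p\ge2$, the claim follows from (9).

For $p<2$, put $p'=(p+2)/2$, so that $p<p'<2$. Hölder's inequality and (9) give

$$
\Big(\sum_{i\in H}\theta_i^p\Big)^{1/p}
\le|H|^{1/p-1/p'}\|\theta\|_{p'}
\le B_{p'}r^{1/p}\Big(\frac{\ln r}{\sqrt r}\Big)^{1/p-1/p'}.
$$

For all $r\ge2$, this is at most $r^{1/p}/\ln r$ times a constant depending only on $p$. The same is true of $\tau^{-1}\|\theta\|_p$. Multiplying by $\lambda_0$ proves the claim.

The conclusion with $\phi=1$ thus fails at $\xi$ with probability at most $\delta/e$. By (8), it fails at $U$ with probability at most $\delta$. This proves the theorem for the uniform distribution on $[0,1]^r$.

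*Part (c)* Let $F_i$ be the distribution function of $b_i$. It is nondecreasing and $\phi$-Lipschitz, and the variables $U_i=F_i(b_i)$ are independent and uniform on $[0,1]$. Consider the problem with the continuous constraint functions $\tilde g_i=F_i\circ g_i$, and mark its value and dual functions with a tilde.

Almost surely, $U_i$ lies outside the countable set $F_i(\mathbb Q)$. In that case $F_i(t)>U_i$ for every $t>b_i$. Hence, almost surely,

$$
\{z:\tilde g(z)\le U\}=\{z:g(z)\le b\},\qquad\text{and so}\qquad \tilde V(U)=V(b).
$$

Furthermore, $(\tilde g_i(z)-U_i)^+\le\phi\,(g_i(z)-b_i)^+$. If $\tilde\beta$ is sufficient at $U$ for the transformed problem, then

$$
q_b(\phi\tilde\beta)\ge\tilde q_U(\tilde\beta)\ge\tilde V(U)=V(b).
$$

Applying the uniform case to $(f,\tilde g)$ and taking $\beta^*=\phi\tilde\beta$ completes the proof. □

**Theorem 3.2** (Extended duality theorem for random right-hand sides) *Under the assumptions of Theorem 3.1, with probability at least $1-\delta$, either $P_b$ is infeasible or there is $\beta^*\ge0$ satisfying (10) such that*

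$$
\max_{\beta\ge0}q_b(\beta)=q_b(\beta^{**})=v(b)\qquad\text{for all }\beta^{**}\ge\beta^*.
$$

*If $\beta_i^{**}>\beta_i^*$ for every $i$, the minimizers of the penalty function are precisely the global solutions of $P_b$.*

*Proof* Take $\beta^*$ from Theorem 3.1, and suppose $P_b$ is feasible. Monotonicity of $q_b$ and weak duality give

$$
v(b)\le q_b(\beta^*)\le q_b(\beta^{**})\le\sup_{\beta\ge0}q_b(\beta)\le v(b).
$$

Increasing every multiplier strictly raises the penalty function at each infeasible point, so its value there exceeds $v(b)$. At feasible points the penalty function equals $f$. □

### 3.2 Extended duality with equality constraints

Equalities can be included in two ways. Random tolerances require no further assumption. To keep the equalities exactly, we assume Lipschitz data and an error bound for the equalities alone.

**Theorem 3.3** *Let $0<\delta<1$.*

*(a) Suppose that $P_m$ is feasible. Let $\epsilon>0$, and let $(b',b)$ be uniform on $[0,\epsilon]^{m+r}$. With probability at least $1-\delta$, the problem with the $m+r$ inequalities $|h(z)|\le b'$ and $g(z)\le b$ has an exact vector whose $\ell_p$ norm is at most $C_p\Delta\Gamma_p(m+r)/(\epsilon\delta)$ for all $p$.*

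*(b) Suppose that $f,g_1,\dots,g_r$ are $M$-Lipschitz, that $Z_0=\{z\in Z:h(z)=0\}$ is nonempty, and that*

$$
\operatorname{dist}(z,Z_0)\le\gamma\|h(z)\|_1\qquad\text{for all }z\in Z.
$$

*Let $b$ be as in Theorem 3.1. With probability at least $1-\delta$, the problem with constraints $h(z)=0$ and $g(z)\le b$ is infeasible or has exact multipliers $(\alpha^*,\beta^*)$, where $\beta^*$ satisfies (10) and $\alpha_i^*=\gamma M(1+\|\beta^*\|_1)$ for all $i$.*

*Proof* In (a), the relaxed problem is always feasible. Apply Theorem 3.2 with $\phi=1/\epsilon$.

For (b), apply Theorem 3.2 on the compact set $Z_0$. In the feasible case, let $v_0$ be the optimal value. The function $\Phi=f+\beta^{*T}(g-b)^+$ is at least $v_0$ on $Z_0$, and it is $M(1+\|\beta^*\|_1)$-Lipschitz on $Z$. Thus

$$
\Phi(z)\ge v_0-M(1+\|\beta^*\|_1)\operatorname{dist}(z,Z_0)\ge v_0-\alpha^{*T}|h(z)|.
$$

Weak duality now gives exactness. □

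### 3.3 Illustrative examples

The first example shows why Theorem 3.2 must exclude some right-hand sides. The second shows why exact equalities need an additional hypothesis.

**Example 3.1** Minimize $-x^2$ over $[-1,1]$ subject to $x^4\le b$. At $b=0$, the only feasible point is $x=0$.

The qualification in [4, Definition 3.4] forbids directions along which the objective has nonzero derivative while all active constraints have zero derivative. It holds here, because $f'(0)=0$. Nevertheless, for every $\beta$ we have $-x^2+\beta x^4<0$ at small $x\ne0$. No finite multiplier is exact, so Theorems 3.1 and 3.5 of [4] need a further hypothesis.

For $0<b<1$, we have $v(b)=-\sqrt b$, and the least exact multiplier is $1/(2\sqrt b)$.

**Example 3.2** Take the compact set

$$
X=\big([0,1]\times\{0\}\big)\cup\big\{(i/k,-k^{-1/2}): i,k\in\mathbb Z,\ k\ge1,\ 0\le i\le k\big\},
$$

and minimize $x_2$ subject to $x_1=b$. For irrational $b\in(0,1)$, the optimal value is zero. For each $\alpha\ge0$, the dual value is at most $-k^{-1/2}+\alpha/k$ for every $k$, and is therefore negative. With a uniformly random right-hand side, this equality almost surely has no exact multiplier.

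### 3.4 Sharp penalty-reduction effect

Discrete problems with linear data already attain the bounds (3). Given columns $A^1,\dots,A^N\in[0,\infty)^r$, define the *selection problem* by

$$
Z=\{0,e_1,\dots,e_N\}\subset\mathbb Z^N,\qquad f(y)=1-\sum_ky_k,\qquad g(y)=\sum_ky_kA^k.
$$

We may take $\Delta=1$, and the problem is feasible for every $b\ge0$. If no column satisfies $A^k\le b$, then $v(b)=1$, and $\beta\ge0$ is exact if and only if

$$
\beta^T(A^k-b)^+\ge1\qquad\text{for all }k. \tag{13}
$$

We will choose the columns at random, near a level at which $\sum_i b_i$ is concentrated.

**Lemma 3.5** *Let $b_1,\dots,b_r$ be independent with values in $[0,1]$, and let $0<\delta\le1/2$. There is $\sigma\in\mathbb R$ such that the set*

$$
W=\Big\{u\in[0,1]^r:\ \sigma-16\delta\sqrt r\le\sum_iu_i\le\sigma\Big\}
$$

*satisfies $\mathbb P(b\in W)\ge15\delta/8$.*

*Proof* The variance of $\sum_ib_i$ is at most $r/4$. By Chebyshev's inequality, the sum lies in a fixed interval of length $4\sqrt r$ with probability at least $15/16$. Divide this interval into $\lfloor1/(2\delta)\rfloor$ equal parts. Their number lies between $1/(4\delta)$ and $1/(2\delta)$. Let $\sigma$ be the right endpoint of a most probable part. □

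**Definition 3.5** (Random selection problem) Given $\kappa,s>0$, let $\nu$ be the measure on $[0,1+s]$ with $\nu([0,t])=e^{\kappa t}$. In particular, $\nu$ has a unit atom at zero. Independently of $b$, take as columns the points, with multiplicity, of a Poisson process with intensity $\frac1{10}e^{-\kappa\sigma}\nu^{\otimes r}$.

There are almost surely finitely many columns. For $u\in[0,1+s]^r$, the number of columns with $A^k\le u$ is Poisson with mean

$$
\Lambda(u)=\tfrac1{10}\exp\Big(\kappa\Big(\sum_iu_i-\sigma\Big)\Big). \tag{14}
$$

**Theorem 3.4** *Let $r\ge2$ and $0<\delta\le1/2$.*

*(a) For any distribution of $b$ with independent coordinates in $[0,1]$, there is a selection problem for which, with probability greater than $\delta$, every exact vector satisfies*

$$
\|\beta\|_1\ge\frac{r^{3/2}}{6000\,\delta\ln r}.
$$

*(b) For $b$ uniform on $[0,1]^r$, there is a selection problem for which, with probability greater than $\delta$, every exact vector satisfies $\|\beta\|_\infty\ge r/(2\delta)$.*

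*Consequently, for each $p\ne2$, the bound (10) is optimal up to a factor depending only on $p$.*

*Proof* *Part (a)* Use Definition 3.5 with

$$
\kappa=\frac{\ln r}{16\delta\sqrt r},\qquad s=\frac{144\delta}{\sqrt r},\qquad\text{so that}\qquad \kappa s=\frac{9\ln r}{r}.
$$

Fix $b\in W$. By (14), $1/(10r)\le\Lambda(b)\le1/10$.

Call a column *near* if $A^k\le b+s\mathbf 1$. The number $T$ of near columns is Poisson with mean $\bar\Lambda=r^9\Lambda(b)\ge r^8/10$. The number $T_i$ of near columns with $A_i^k>b_i$ is Poisson with mean $\bar\Lambda(1-e^{-\kappa s})\le\bar\Lambda\kappa s$. Consider the event

$$
\text{no column satisfies }A^k\le b,\qquad T\ge\bar\Lambda/2,\qquad T_i\le2\bar\Lambda\kappa s\ \text{ for all }i. \tag{15}
$$

By the inequalities of Markov and Chebyshev, it fails with probability at most

$$
\frac1{10}+\frac4{\bar\Lambda}+\frac r{\bar\Lambda\kappa s}
\le\frac1{10}+\frac{40}{r^8}+\frac{10}{9r^6\ln r}<\frac13.
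$$

Suppose (15) holds and $\beta$ is exact. A near column violates each constraint by at most $s$. Summing (13) over the near columns gives

$$
\frac{\bar\Lambda}2\le T\le s\sum_i\beta_iT_i\le2\bar\Lambda\kappa s^2\|\beta\|_1.
$$

Therefore

$$
\|\beta\|_1\ge\frac1{4\kappa s^2}=\frac{r^{3/2}}{5184\,\delta\ln r}.
$$

The joint probability that $b\in W$ and (15) holds is at least $\frac23\cdot\frac{15}8\delta>\delta$. By Fubini's theorem, some fixed finite list of columns has this property with probability greater than $\delta$ over $b$.

*Part (b)* Take the $r$ unit vectors as columns. By (13), almost surely $\beta$ is exact if and only if $\beta_i(1-b_i)\ge1$ for all $i$. The probability that $1-b_i\le2\delta/r$ for some $i$ is

$$
1-(1-2\delta/r)^r\ge1-e^{-2\delta}>\delta.
$$

For the last assertion, take $b$ uniform, so that $\Delta=\phi=1$. If $p<2$, combine (a) with $\|\beta\|_p\ge r^{1/p-1}\|\beta\|_1$. If $p>2$, combine (b) with $\|\beta\|_p\ge\|\beta\|_\infty$. Replacing $(f,g,b)$ by $(\Delta f,g/\phi,b/\phi)$ multiplies all exact vectors by $\Delta\phi$. □

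A common multiplier $c$ corresponds to the vector $c\mathbf 1$, whose total penalty is $rc$. If $\beta$ is exact, then so is $\|\beta\|_\infty\mathbf 1$. Theorems 3.1 and 3.4(b) thus show that the worst-case total for a common multiplier has order $\Delta\phi r^2/\delta$. With separate multipliers it has order $\Delta\phi r^{3/2}/(\delta\ln r)$. This quantifies the penalty reduction of [4, Theorem 3.7]. The comparison is between worst cases, and the saving on an individual problem can differ.

## 4 Multipliers chosen without search

The set $H$ in (12) depends on $f$ and $g$. Giving up the logarithmic gain removes this dependence. Call a rule for choosing multipliers *oblivious* if it is a measurable function of $b$ and independent auxiliary randomness. It may depend on $\Delta$, $\phi$, $\delta$ and the distribution of $b$, but not otherwise on the problem.

Consider the following oblivious rule.

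1. Compute $U_i=F_i(b_i)$, where $F_i$ is the distribution function of $b_i$.
2. Draw independent labels, with $J_i'=j$ having probability $\chi_j(U_i)$.
3. Compute $\theta$ from $J'$ by Definition 3.4, and return $\hat\beta=\phi\lambda_0\theta$, with $\lambda_0$ as in (11).

**Theorem 4.1** *(a) Under the assumptions of Theorem 3.1, $\hat\beta$ is sufficient at $b$ with probability at least $1-\delta$. For an absolute constant $C$, it always satisfies*

$$
\|\hat\beta\|_1\le C\Delta\phi\,r^{3/2}/\delta,\qquad \|\hat\beta\|_\infty\le C\Delta\phi\,r/\delta.
$$

*(b) Let $b$ be uniform on $[0,1]^r$, and let $0<\delta\le1/2$. For every oblivious rule that always returns $\beta\ge0$ with $\|\beta\|_1\le r^{3/2}/(6000\delta)$, there is a selection problem on which its output fails to be exact with probability greater than $\delta$.*

*Proof* *Part (a)* The norm bounds follow from (9). By Part (c) of the proof of Theorem 3.1, it suffices to treat $b=U$ and $\phi=1$.

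Suppose $b\notin G(a,\lambda_0/R)$. For $z\in Z$, put $t=\max_i(g_i(z)-b_i)^+/a_i$. Then $g(z)\le b+ta$, and (4) gives

$$
f(z)\ge V(b+ta)\ge V(b)-\frac{\lambda_0}{R}\,t\ge V(b)-\hat\beta^T(g(z)-b)^+.
$$

Thus $\hat\beta$ is sufficient. Apply (8), then Lemma 3.1 conditionally on $J$, and then Lemma 3.4. The excluded event has probability at most

$$
e\,\Delta\,\mathbb E[RQ]/\lambda_0\le\delta.
$$

*Part (b)* Use Definition 3.5, independently of the rule's randomness, with

$$
\kappa=\frac1{16\delta\sqrt r},\qquad s=\frac{3000\delta}{\sqrt r}.
$$

Condition on a value $b\in W$ and on the output $\beta$. Then $1/(10e)\le\Lambda(b)\le1/10$. Since $\|\beta\|_1\le r/(2s)$, at least $r/2$ indices satisfy $s\beta_i<1$. For these indices, the regions

$$
\{A:\ A\le b+se_i,\ A_i>b_i\}
$$

are disjoint. Their total intensity is at least

$$
\frac r2\,\Lambda(b)\,(e^{\kappa s}-1)\ge\frac{r\kappa s}{20e}=\frac{3000}{320e}>3.
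$$

With conditional probability at least $1-e^{-3}-1/10>2/3$, one of these regions contains a column while no column satisfies $A^k\le b$. That column violates (13), so $\beta$ is not exact.

The joint failure probability exceeds $\frac23\cdot\frac{15}8\delta>\delta$. Fubini's theorem again gives a fixed selection problem. □

## 5 Conclusions

For continuous inequality-constrained problems on compact spaces, independent right-hand sides with bounded densities make a constraint qualification unnecessary for extended duality. For $r\ge2$ and failure probability $\delta\le1/2$, the worst-case total penalty is as follows, in units of $\Delta\phi/\delta$.

| Multipliers | Worst-case total penalty |
|---|---|
| One common multiplier | $\Theta(r^2)$ |
| Separate, chosen by an oblivious rule | $\Theta(r^{3/2})$ |
| Separate, adapted to the problem | $\Theta(r^{3/2}/\ln r)$ |

Two questions remain open. For the Euclidean norm, our results only place the optimal order between $r$ and $r\ln^2r$. Also, the random selection problems in the lower bounds are not of polynomial size, so smaller totals may be possible for problems with short descriptions.
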